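# Quickest Detection on a Budget: The Worst-Case Loss of a K-State Defender in a Semi-Markov Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sahabandu et al. model the detection of Advanced Persistent Threats (APTs) by Dynamic Information Flow Tracking (DIFT) as a zero-sum semi-Markov game. Their stationary Stackelberg policy optimizes security reward minus resource cost per unit time. We ask whether this can be improved to separate guarantees: a long-run budget on each of $n$ resources and a floor on the security reward. With stationary policies it cannot. Even if they may overrun the budget by a fixed factor, they can lose almost all of the achievable gain. We determine the worst-case fraction of the gain lost by a randomized defender with $K$ memory states. The worst case is over games in which trapping can force the attack to restart, and the attacker may read the memory. The fraction equals the optimum of a partition problem for the $n$-dimensional simplex. With one resource and overrun factor $\theta\ge1$ it is exactly $1/(1+\theta+\dots+\theta^{K-1})$, and this lower bound needs only pure stationary attackers. With two resources and no overrun it is asymptotic to $\sqrt{3/(2K)}$. The hard instances are acyclic, depend on $K$, and use widely different sojourn times.**

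***Index Terms*—Semi-Markov games, Limiting average constraints, Finite-memory policies, Lower bounds, Dynamic Information Flow Tracking**

## I. Introduction

An Advanced Persistent Threat (APT) moves through a computer system toward its targets and starts again whenever it is expelled. Dynamic Information Flow Tracking (DIFT) can expose it by analyzing, or *trapping*, suspicious flows. Frequent trapping shortens the time to detection, but it consumes processing power, memory and storage.

Sahabandu et al. [1] describe this trade-off by a zero-sum Stackelberg semi-Markov game. They subtract the cost of trapping from the security reward and divide by elapsed time. They restrict the defender to stationary policies, because such policies need the least memory.

An equilibrium of that game guarantees only the difference between reward and cost. An operator usually needs two guarantees: the overhead must stay within a budget whatever the flows do, and attacks must be detected at some minimum rate. In this paper we determine how far the guarantee of [1] can be improved in this direction with a given amount of memory.

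The analysis rests on three observations. 1) Each vector of resource prices defines a game of the kind solved in [1]. 2) Each memory state of a defender that respects the budget is responsible for a convex region of prices. 3) An attacker who chooses between fast and slow operations can force every region to be small. Our contributions are the following.

- We show that the worst-case fraction of the achievable gain lost with $K$ memory states equals a geometric quantity $\varepsilon^*(n,K,\theta)$. Here $n$ is the number of resources and $\theta$ is the permitted overrun. We assume that trapping can force a restart and that the attacker can read the memory. The upper bound is independent of the graph, rewards, costs and sojourn times.
- For one resource we obtain $\varepsilon^*=1/(1+\theta+\dots+\theta^{K-1})$. The lower bound holds on $2K+3$ nodes against the pure stationary attackers of [1], who never see the memory. Thus a stationary policy can lose almost everything, and under a strict budget $K$ states retain a fraction $1-1/K$ in the worst case.
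- Under strict budgets on $n$ resources, one bit of readable memory retains a fraction $1/(n+1)$ in the worst case. For two resources the loss is asymptotic to $\sqrt{3/(2K)}$, and a hexagonal arrangement of prices is asymptotically optimal.

Section II reviews related work. Sections III and IV describe the game, and Section V defines the guarantees and $\varepsilon^*$. Section VI gives the policy and the matching lower bounds. Section VII evaluates $\varepsilon^*$, and Section VIII concludes.

## II. Related Work

The DIFT games in [1]–[3] charge for resources inside a scalar payoff. Separate guarantees belong to Blackwell's theory of approachability [4], which Shimkin and Shwartz [5] extended to recurrent stochastic games. Shimkin [6] studied stochastic games with average cost constraints. Our unlimited-memory benchmark is the Lagrangian value familiar from that line of work. Lehrer and Solan [7] showed that finite automata can approximately approach any approachable convex set in a repeated game.

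The closest work on memory concerns multiple mean-payoff objectives. Without an adversary, two memory states with randomized updates suffice for expectation objectives [8]. With an adversary, Chatterjee, Randour and Raskin [9] and Chatterjee and Doyen [10] prove exponential upper and lower bounds on the size of finite-memory winning strategies with deterministic updates. Basset, Kwiatkowska and Wiltsche [11] synthesize near-optimal strategies for conjunctions of mean-payoff and ratio objectives. The memory used in [9]–[11] depends on the game. Memory that the opponent can read is studied for a single objective in [12]. We know of no earlier result that gives the exact worst-case loss under a budget for each number of states.

We borrow several ideas. Convex potentials for approachability appear in [13]. Raising a price after spending and lowering it as time passes is the principle of budget pacing [14]. Rare randomized memory transitions go back to Hellman and Cover [15]. The constant $3/2$ in our two-resource result is the translative covering density of a triangle [16], and we give a direct proof of the case we need.

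## III. Preliminaries

In this section we recall the system model of [1].

### A. Information flow graph and adversary

An *information flow graph* (IFG) is a finite directed graph with a set of entry points and a set of destinations for each stage $j=1,\dots,M$. A state is either the initial state $s_0$ or a pair consisting of a node and a stage.

At $s_0$ the attacker chooses an entry point, and at a node it chooses an out-neighbor. In either case it may instead abandon the attack. At a destination of the current stage, the game passes to the next stage, or to $s_0$ after stage $M$. An *attempt* is the part of a play from one visit to $s_0$ to the next. States that cannot be reached from $s_0$ are deleted.

### B. Defender

At nodes other than entry points and current destinations, the defender decides whether to trap ($d=1$) or not ($d=0$). This choice is simultaneous with the attacker's action $a$. A trap at state $s$ detects an attacker who is not abandoning with probability $q(s)$, which is one minus the false-negative rate. Detection and abandonment both lead to $s_0$.

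## IV. Problem Formulation

### A. Rewards, costs, and sojourn times

Each step $(s,d,a,s')$ produces three quantities.

- The *security reward* $r$ is $\alpha^j>0$ for a detection in stage $j$, $\beta^j\le0$ when the attacker reaches a destination of stage $j$, and $\sigma^j>0$ when it abandons. Otherwise it is zero.
- The *cost* $c\in\mathbb R_+^n$ is a given vector $c(s)$ if $d=1$, and zero if $d=0$.
- The *sojourn time* is $\tau=\tau(s,d,a,s')\in[\tau_{\min},\tau_{\max}]$, where $\tau_{\min}>0$.

Abandonment at $s_0$ is rewarded as in stage 1. Our results also hold if it is forbidden there, as in [3].

Units are chosen so that each resource has a budget of one unit per unit time. For a price vector $\lambda\in\mathbb R^n_+$, the game $\Gamma(\lambda)$ with reward $r-\lambda\cdot c$ is the game of [1], with $\mathcal C_D(s)=-\lambda\cdot c(s)$. We write $|\lambda|=\sum_i\lambda_i$.

**Assumption IV.1.** *Every cycle of states that avoids $s_0$ contains a state at which trapping is allowed and $q(s)>0$.*

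Under this assumption, a defender who always traps forces a return to $s_0$ within a bounded expected number of steps. It is weaker than the unichain hypothesis of [1, Theorem VI.3], which excludes such cycles altogether.

### B. Player policies and information structure

A *$K$-state policy* keeps a memory value $k\in\{1,\dots,K\}$. It traps with a probability that depends on $(s,k)$. After each step it draws a new memory value from a distribution that depends on $(k,s,d,a,s')$. The initial value may be random. The stationary policies of [1] are the case $K=1$.

The attacker knows the defender's policy. Unless stated otherwise, it may randomize and may use the whole history, including the current memory value. It does not see the current trapping decision.

## V. Solution Concept

In this section we define the guarantees, the benchmark, and the geometric quantity that governs the loss.

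### A. Separate limiting average guarantees

**Definition V.1.** *Let $\theta\ge1$. A defender policy* secures $g$ at overrun $\theta$ *if, against every attacker policy and for $i=1,\dots,n$,*

$$\liminf_{T\to\infty}\frac{\mathbb E\sum_{t<T}r_t}{\mathbb E\sum_{t<T}\tau_t}\ge g,\qquad \limsup_{T\to\infty}\frac{\mathbb E\sum_{t<T}c_{i,t}}{\mathbb E\sum_{t<T}\tau_t}\le\theta. \tag{1}$$

Our lower bounds also hold if the $\liminf$ is replaced by the $\limsup$ used in [1].

### B. The achievable gain

Let $\rho(\lambda)$ be the Stackelberg value of $\Gamma(\lambda)$ as defined in [1]. It is the best limiting ratio of reward to time that a stationary defender can guarantee against pure stationary attackers.

Let $\underline\rho$ be the rate secured by never trapping. This is the least ratio of security reward to time over the cycles of the untrapped game. Clearly $\rho(\lambda)\ge\underline\rho$. Define

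$$\overline\rho=\inf_{\lambda\ge0}\big(\rho(\lambda)+|\lambda|\big).$$

**Lemma V.2.** *Under Assumption IV.1 the following hold.*

1) *For each $\lambda\ge 0$ there are a stationary Stackelberg policy $p_\lambda$ of $\Gamma(\lambda)$ and a function $h$ such that, under $p_\lambda$, for all $s$ and $a$,*
$$\mathbb E[\,r-\lambda\cdot c-\rho(\lambda)\tau+h(s')-h(s)\mid s,a\,]\ge0.$$
2) *There is a function $h$ with $r-\underline\rho\,\tau+h(s')-h(s)\ge0$ on every step without a trap.*
3) *No defender policy, with any amount of memory, secures more than $\overline\rho$ at overrun 1.*

The proof uses standard arguments and is given in the Appendix.

Theorems VI.1 and VII.1 show that finite-memory policies come arbitrarily close to $\overline\rho$ at overrun 1. We therefore call $\overline\rho-\underline\rho$ the *achievable gain*. We keep this benchmark when the defender is allowed an overrun $\theta>1$.

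### C. Price diagrams

Let $\Delta=\{y\in\mathbb R^n_+:|y|\le1\}$.

**Definition V.3.** *A* price diagram *of size $K$ is a family of at most $K$ affine functions $\ell_k$ on $\mathbb R^n$. Its* cells *are the nonempty sets*

$$C_k=\{y\in\Delta:\ \ell_k(y)\ge\ell_j(y)\text{ for all }j\}.$$

*For a cell $C$, let $\mu(C)$ be the vector with coordinates $\max_{y\in C}y_i$, and put*

$$\operatorname{loss}(C)=\min\{1,|\mu(C)|\}-\theta\min_{y\in C}|y|. \tag{2}$$

*The loss of a diagram is the largest loss of its cells. Let $\varepsilon^*(n,K,\theta)$ be the infimum of the loss over diagrams of size $K$.*

The cells are convex polytopes that cover $\Delta$. The loss of a diagram lies in $[0,1]$, since some cell contains the origin.

## VI. An Optimal Use of Memory and Matching Lower Bounds

The next two theorems show that $\varepsilon^*$ is exactly the worst-case fraction of the achievable gain that is lost.

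**Theorem VI.1.** *Let $\varepsilon>\varepsilon^*(n,K,\theta)$. In every game with $n$ resources that satisfies Assumption IV.1, some $K$-state policy secures $\overline\rho-\varepsilon(\overline\rho-\underline\rho)$ at overrun $\theta$.*

**Theorem VI.2.** *Let $0\le\varepsilon<\varepsilon^*(n,K,\theta)$. There is a single-stage game with $n$ resources on an acyclic IFG, with $\underline\rho=0$ and $\overline\rho\ge1$, in which no $K$-state policy secures $1-\varepsilon$ at overrun $\theta$. The attacker needs to read the memory only at $s_0$.*

### A. A policy from a price diagram

If $\overline\rho=\underline\rho$, never trapping proves Theorem VI.1. Otherwise replace $r$ by $(r-\underline\rho\tau)/(\overline\rho-\underline\rho)$ and divide prices by $\overline\rho-\underline\rho$. Lemma V.2 is preserved. We now have $\underline\rho=0$, $\overline\rho=1$, and $\rho(y)\ge1-|y|$ for all $y\ge0$.

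Fix a diagram of size $K$ with loss $\varepsilon'<\varepsilon$, and delete the functions that have no cell. Write

$$\ell_k(y)=x_0(k)+\sum_i y_ix_i(k),\qquad \mu^k=\mu(C_k),\qquad m_k=\min\{1,|\mu^k|\}.$$

Call $k$ *active* if $|\mu^k|<1$, and *idle* otherwise. Define the affine functions

$$f_{k0}(y)=\theta|y|+\varepsilon'-m_k,\qquad f_{ki}(y)=\mu^k_i-y_i\quad(1\le i\le n),$$

and the polyhedron $\widehat C_k=\{y\ge0:\ell_k(y)\ge\ell_j(y)\ \forall j\}$.

The function $f_{k0}$ is nonnegative on $\widehat C_k$. On $C_k$ this follows from (2), and outside $\Delta$ it follows from $\theta|y|\ge1$. If $k$ is active, then $C_k$ has no point with $|y|=1$. Convexity then gives $\widehat C_k=C_k$, so every $f_{ki}$ is nonnegative on $\widehat C_k$.

By Farkas' lemma, an affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of the defining constraints and the constant 1. Hence there are numbers $a^i_{kj}\ge0$ such that

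$$f_{ki}+\sum_{j\ne k}a^i_{kj}(\ell_j-\ell_k)\ \text{ has only nonnegative coefficients.} \tag{3}$$

This holds for $i=0$ and all $k$, and for $i\ge1$ and active $k$. For idle $k$ and $i\ge1$, set $a^i_{kj}=0$.

---
**Algorithm VI.1** Switching among Stackelberg policies

**Input:** a price diagram, the numbers $a^i_{kj}$, and a small $\zeta>0$.

At each step, with memory value $k$:

1. If $k$ is active, play $p_{\mu^k}$. If $k$ is idle, do not trap.
2. Observe the cost $c$ and the sojourn time $\tau$.
3. Move to $j\ne k$ with probability $\zeta\big(a^0_{kj}\tau+\sum_{i\ge1}a^i_{kj}c_i\big)$. Otherwise keep $k$.

---

*Proof of Theorem VI.1:* For small $\zeta$, line 3 defines a probability distribution. Let $k'$ be the new memory value.

Multiply (3) by $\tau$ for $i=0$ and by $c_i$ for $i\ge1$, and add. This is valid for idle $k$ as well, because then $c=0$. The coefficient of $y_i$ and the constant term give

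$$\theta\tau-c_i+\zeta^{-1}\mathbb E[x_i(k')-x_i(k)]\ge0, \tag{4}$$

$$(\varepsilon'-m_k)\tau+\mu^k\cdot c+\zeta^{-1}\mathbb E[x_0(k')-x_0(k)]\ge0, \tag{5}$$

where the expectation is over the memory update.

Lemma V.2, part 1) for active $k$ and part 2) for idle $k$, gives functions $h_k$ with

$$\mathbb E[\,r-\mu^k\cdot c-(1-m_k)\tau+h_k(s')-h_k(s)\mid s,k,a\,]\ge0. \tag{6}$$

The memory changes with probability $O(\zeta)$, and the $h_k$ do not depend on $\zeta$. Replacing $h_k(s')$ by $h_{k'}(s')$ therefore changes (6) by $O(\zeta)$. Choose $\zeta$ so that the change is at most $(\varepsilon-\varepsilon')\tau_{\min}$.

Put $W(s,k)=h_k(s)+x_0(k)/\zeta$. Adding (5) and (6) gives

$$\mathbb E[\,r-(1-\varepsilon)\tau+W(s',k')-W(s,k)\mid s,k,a\,]\ge0. \tag{7}$$

Sum (4) and (7) over $t<T$. The potentials telescope, so the expected totals of $\theta\tau-c_i$ and of $r-(1-\varepsilon)\tau$ are bounded below uniformly in $T$. The expected total time tends to infinity, and (1) follows. □

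### B. Detection games

Both lower bounds use games of one simple form.

**Definition VI.3.** *A* detection game *has one stage, an acyclic IFG, one entry point, one destination $z$, and rewards $\alpha=2$, $\beta=0$, $\sigma=1$. The* yield *of a node $v$ is $Y(v)=2q(v)\in[0,1]$. Every coordinate of every cost is at most 1. In addition:*

1) *The only out-neighbor of the entry point is a node $u_0$ with cost zero and yield $\eta_0\in(0,1/2]$.*
2) *Certain other nodes $u$ are* slow. *They have cost zero, and their only out-neighbor is $z$. The action $z$ at $u$ takes time $T(u)$, whether or not the attacker is detected.*
3) *All other steps are* short. *The short steps of an attempt take total time at most $\eta_0$.*

A *route* is a path from the entry point to $z$, and we require that one exists. The yield is the expected security reward of a trap. Against attackers who follow routes, the security rate is thus $2$ divided by the mean time between detections.

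**Lemma VI.4.** *Suppose that, for each $y\in\Delta$ and each route through a slow node $u$,*

$$\sum_v\big(Y(v)-y\cdot c(v)\big)^++Y(u)\ge(1-|y|)\,T(u), \tag{8}$$

*where $v$ runs over the nodes strictly between $u_0$ and $u$. Then $\underline\rho=0$ and $\overline\rho\ge1$.*

The proof is given in the Appendix.

### C. A price diagram from a policy

*Proof of Theorem VI.2:* Let $L$ be a large integer and $\eta\in(0,1/2]$ a small number, both fixed at the end.

*Step 1: the game.* Let $\mathcal V$ be the set of $\nu\in\{0,1/L,\dots,1\}^n$ with $|\nu|\le1$. Below $u_0$, place the tree of nonempty prefixes of members of $\mathcal V$. The node $(\nu_1,\dots,\nu_i)$ has yield $\nu_i$, and a trap there costs one unit of resource $i$.

Each leaf $\nu$ has an edge to $z$ and an edge to a slow node $u_\nu$, with $Y(u_\nu)=1-|\nu|$ and $T(u_\nu)=1$. Each $\nu$ thus has a *fast route* and a *slow route*. An attempt has at most $H=n+5$ steps. Let $\eta_0=\eta$, and let each short step take time $\eta/H$.

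Condition (8) reads $\sum_i(\nu_i-y_i)^++1-|\nu|\ge1-|y|$, which is true. So $\underline\rho=0$ and $\overline\rho\ge1$.

Suppose that a $K$-state policy secures $1-\varepsilon$ at overrun $\theta$. We construct a diagram of size $K$ with loss below $\varepsilon^*$.

*Step 2: the diagram.* Consider the Markov decision process whose states are the memory values at $s_0$ and whose actions are the routes. For an attempt that starts with memory $k$ and follows route $P$, let $F_0(k,P)$ be the expected total of $r-(1-\varepsilon)\tau$. For $i\ge1$, let $F_i(k,P)$ be the expected total of $\theta\tau-c_i$. On the fast route $P_0$ of $\nu=0$, all of these are at most $\theta\eta$.

If routes are drawn uniformly at random, the memory is absorbed in a recurrent class. Each such class is communicating and is closed under every route. Some class $B$ is reached with probability at least $1/K$.

In a finite communicating decision process, the minimal average reward is the same from all states, a pure stationary policy attains it, and the optimality equation has a solution [17, Chs. 8–9]. So for $i=0,\dots,n$ there are a number $g_i$ and a function $x_i$ with

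$$g_i+x_i(k)=\min_P\big(F_i(k,P)+\mathbb E[x_i(k')\mid k,P]\big),\qquad k\in B. \tag{9}$$

We claim that $g_i\ge-KH\theta\eta$. Suppose not. Let the attacker draw random routes until absorption, then minimize the average of $F_i$ if the class is $B$, and use $P_0$ otherwise. In $B$ the long-run average per step is at most $g_i/H<-K\theta\eta$. In the other classes it is at most $\theta\eta$. The expected average per step is then negative, which contradicts (1).

Define $\ell_k(y)=x_0(k)+\sum_iy_ix_i(k)$ for $k\in B$. If $y\in C_k$, then $\ell_{k'}(y)\le\ell_k(y)$ for every $k'\in B$. Hence (9) gives

$$F_0(k,P)+\sum_iy_iF_i(k,P)\ge-2KH\theta\eta\quad\text{for all }P\text{ and }y\in C_k. \tag{10}$$

The left side is the expected total of $r-y\cdot c+(\varepsilon-1+\theta|y|)\tau$ over the attempt.

*Step 3: every cell is small.* Fix a cell $C_k$, and consider attempts that start with memory $k$. For a route of $\nu$, let $p_i$ be the probability that the attempt reaches level $i$ of the tree and is trapped there. Moves are simultaneous, so $p_i$ depends only on $\nu_1,\dots,\nu_i$.

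The reward at $u_0$ and the time of the short steps together contribute at most $2\theta\eta$ to the left side of (10). Put $\kappa=(2KH+2)\theta\eta$. For $y\in C_k$, the fast and slow routes give

$$\sum_i(\nu_i-y_i)p_i\ge-\kappa, \tag{11}$$

$$\sum_i(\nu_i-y_i)p_i+\pi\,(\varepsilon+\theta|y|-|\nu|)\ge-\kappa. \tag{12}$$

Here $\pi$ is the probability of reaching $u_\nu$, so $\pi\ge1-(\eta+|\nu|)/2\ge1/4$.

Let $\mu=\mu(C_k)$. Start from $\nu_i=\max\{0,(\lfloor L\mu_i\rfloor-1)/L\}$. If the sum exceeds 1, lower coordinates on the grid until it equals 1. The resulting $\nu\in\mathcal V$ satisfies

$$|\nu|\ge\min\{1,|\mu|\}-2n/L,\qquad \nu_i\le\mu_i-1/L\ \text{ whenever }\nu_i>0.$$

For this $\nu$, put $Z_i=\kappa+\sum_{j\le i}\nu_jp_j$. If $\nu_i>0$, apply (11) to $(\nu_1,\dots,\nu_i,0,\dots,0)$ at a point $y\in C_k$ with $y_i=\mu_i$. The terms after the $i$th are nonpositive, so $p_i/L\le Z_{i-1}$. Therefore $Z_i\le(1+L)Z_{i-1}$, and this also holds if $\nu_i=0$. It follows that $Z_n\le(1+L)^n\kappa$.

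Now apply (12) at a point of $C_k$ that minimizes $|y|$. It gives $|\nu|-\theta|y|\le\varepsilon+4Z_n$, and so

$$\operatorname{loss}(C_k)\le\varepsilon+2n/L+4(1+L)^n\kappa.$$

Choose $L$ and then $\eta$ so that the right side is below $\varepsilon^*(n,K,\theta)$. These choices do not depend on the policy, and they contradict Definition V.3. □

### D. One resource and pure stationary attackers

With one resource, the attacker needs neither randomization nor access to the memory. Define

$$\varepsilon_K=\frac1{1+\theta+\dots+\theta^{K-1}},\qquad b_0=0,\qquad b_j=\theta b_{j-1}+\varepsilon_K, \tag{13}$$

so that $b_K=1$. Section VII shows that $\varepsilon_K=\varepsilon^*(1,K,\theta)$.

**Theorem VI.5.** *Let $n=1$ and $0\le\varepsilon<\varepsilon_K$. There is a detection game on $2K+3$ nodes, with $\underline\rho=0$ and $\overline\rho\ge1$, in which every $K$-state policy violates (1) with $g=1-\varepsilon$ against some pure stationary attacker.*

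*Proof:* Choose $\eta\in(0,1/4]$ with $(2\theta+3)\sqrt\eta<\varepsilon_K-\varepsilon$. Take a path $u_0\to v_1\to\dots\to v_K\to z$, and add slow nodes $u_j$ with edges $v_j\to u_j\to z$. Set $\eta_0=\eta^{K+1}$ and

$$c(v_j)=T(u_j)=\eta^j,\qquad Y(v_j)=b_j\eta^j,\qquad Y(u_j)=(1-b_j)\eta^j.$$

Condition (8) follows from $(b_j-y)^++1-b_j\ge1-y$.

Consider a $K$-state policy that meets the cost bound in (1) against all pure stationary attackers. Let $w_{kj}\le\eta^j$ be the expected cost at $v_j$ in an attempt that starts with memory $k$. This number is the same for all routes through $v_j$. Put $W_k=\sum_jw_{kj}$.

On the route that avoids all slow nodes, an attempt has expected cost $W_k$ and lasts at most $\eta^{K+1}$. If every $W_k$ exceeded $\eta^{K+1/2}$, the cost rate would be at least $\eta^{-1/2}>\theta$. So some $W_k$ is at most $\eta^{K+1/2}$. The other $K-1$ values cannot meet all $K$ intervals $(\eta^{j+1/2},\eta^{j-1/2}]$, $1\le j\le K$. Fix $j$ whose interval contains no $W_k$.

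Let the attacker always take the route through $u_j$. Given the starting memory $k$, let $C=\sum_{l\le j}w_{kl}$ be the expected cost of an attempt, and let $D$ be its expected duration. The attempt reaches $u_j$ with probability at least $1/2$, so $D\ge\eta^j/2$. There are two cases.

- If $W_k\le\eta^{j+1/2}$, then $w_{kj}\le2\sqrt\eta\,D$.
- If $W_k>\eta^{j-1/2}$, then $C\ge W_k-\sum_{l>j}\eta^l\ge\eta^{j-1/2}/2$. Hence $w_{kj}\le\eta^j\le2\sqrt\eta\,C$.

The expected reward is at most $\eta^{K+1}\le\sqrt\eta\,D$ at $u_0$, and at most $b_{j-1}C$ at $v_1,\dots,v_{j-1}$ together. It is at most $w_{kj}$ at $v_j$, and at most $(1-b_j)D$ at $u_j$. For every $k$, the expected reward of the attempt is therefore at most

$$(b_{j-1}+2\sqrt\eta)\,C+(1-b_j+3\sqrt\eta)\,D.$$

Attempts have boundedly many steps, so we may sum over the attempts begun before step $T$ with bounded error. Since the cost rate is at most $\theta$, the upper limit of the security rate is at most

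$$\theta b_{j-1}+1-b_j+(2\theta+3)\sqrt\eta=1-\varepsilon_K+(2\theta+3)\sqrt\eta<1-\varepsilon.\qquad\square$$

**Remark VI.6.** The lower bounds do not depend on having $\beta=0$ or free traps. Set $\beta=-\xi$ and add $\xi$ to every coordinate of each $c(s)$. This makes (1) harder to satisfy. Both $\underline\rho$ and $\overline\rho$ are continuous at $\xi=0$, because the infimum defining $\overline\rho$ can be restricted to $|\lambda|\le\rho(0)-\underline\rho$. Apply Theorem VI.2 or VI.5 with a slightly larger $\varepsilon$. For small $\xi>0$, no $K$-state policy then secures $\overline\rho-\varepsilon(\overline\rho-\underline\rho)$ at overrun $\theta$ in the perturbed game.

## VII. Evaluating the Loss

In this section we compute or estimate $\varepsilon^*$.

**Theorem VII.1.** *Let $A_n=(n+1)n^n/(2^n\,n!)$.*

1) *$\varepsilon^*(n,1,\theta)=1$ and $\varepsilon^*(n,2,\theta)=n/(n+\theta)$.*
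2) *$\varepsilon^*(1,K,\theta)=1/(1+\theta+\dots+\theta^{K-1})$.*
3) *$(K/A_n)^{1/n}-2\le1/\varepsilon^*(n,K,1)\le K^{1/n}+1$.*
4) *$\sqrt{2K/3}-2\le1/\varepsilon^*(2,K,1)\le\sqrt{2K/3}+1$.*

*Proof:* 1) The single cell $\Delta$ has loss 1. For $K=2$, put $t=1/(n+\theta)$. Cutting $\Delta$ along $|y|=t$ gives two cells, each of loss $nt=1-\theta t$.

Suppose that a diagram of size 2 has smaller loss. A cell containing $0$ then contains no unit vector $e_i$, since its loss would be 1. The other cell contains all the $e_i$, so it contains no $te_i$. The first cell therefore contains all the $te_i$ and has loss at least $nt$, a contradiction.

2) Choose affine functions with $\ell_{k+1}(y)-\ell_k(y)=y-b_k$. The cells are the intervals $[b_{k-1},b_k]$, each of loss $\varepsilon_K$ by (13).

Conversely, in any diagram of size $K$, some cell contains two of the $K+1$ points $b_0,\dots,b_K$. By convexity it contains two consecutive ones, so its loss is at least $\varepsilon_K$.

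3) Put $y_0=-\sum_{i\ge1}y_i$. This identifies $\mathbb R^n$ with the hyperplane of $\mathbb R^{n+1}$ on which the coordinates sum to zero. Volumes are measured in $y_1,\dots,y_n$. For a polytope $P$, define

$$\omega(P)=\sum_{i=0}^n\max_{y\in P}y_i.$$

This quantity is translation invariant, and $P$ lies in a translate of $-\omega(P)\Delta$. For $\theta=1$ we have $\operatorname{loss}(C)\le\omega(C)$, with equality when $|\mu(C)|\le1$.

Consider a diagram with loss $\varepsilon<1$ and no repeated function. The full-dimensional sets $P=C_k\cap(1-\varepsilon)\Delta$, which we call *pieces*, tile $(1-\varepsilon)\Delta$. Each piece contains a point with $|y|<1-\varepsilon$, so (2) forces $|\mu(C_k)|<1$. Therefore

$$\omega(P)\le\varepsilon\quad\text{for every piece }P. \tag{14}$$

Comparing volumes gives $(1-\varepsilon)^n\le K\varepsilon^n$. This proves the right inequality, which is trivial for diagrams of loss 1.

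For the left inequality, take the convex hull of the permutations of $(-n/2,-n/2+1,\dots,n/2)$. This permutohedron is the Voronoi cell of a lattice in the hyperplane [18, Ch. 21]. Its volume is $(n+1)^{n-1}$ [19], and its value of $\omega$ is $n(n+1)/2$.

Scale the tiling so that each tile has $\omega=\varepsilon$. A tile then has volume $(2\varepsilon)^n/(n^n(n+1))$, and each of $y_0,\dots,y_n$ varies on it by $2\varepsilon/(n+1)$. The tiles that meet $\Delta$ lie in a translate of $(1+2\varepsilon)\Delta$, so there are at most $A_n(1/\varepsilon+2)^n$ of them.

For their centers $z_k$, put $\ell_k(y)=2\langle y,z_k\rangle-\|z_k\|^2$, with the inner product of $\mathbb R^{n+1}$. The cells are the intersections of these tiles with $\Delta$, so the loss is at most $\varepsilon$. Taking $1/\varepsilon=(K/A_n)^{1/n}-2$, when this is positive, proves the claim.

4) The left inequality is 3) with $A_2=3/2$. For the right inequality, write $\omega=\omega(P)$ and $\omega'=\omega(-P)$ for a convex polygon $P$. We first show that

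$$\operatorname{area}(P)\le\omega\omega'/3. \tag{15}$$

Let $[y_i^-,y_i^+]$ be the range of $y_i$ on $P$, for $i=0,1,2$. The triangle $\{y:y_i\le y_i^+\ \forall i\}$ contains $P$ and has area $\omega^2/2$. Its corner $\{y_i<y_i^-\}$ misses $P$ and has area $t_i^2/2$, where $t_i=\omega-(y_i^+-y_i^-)\ge0$. The three corners are disjoint, since $y_i^-+y_j^-\le-y_l^+$ for distinct $i,j,l$. Also $\sum_it_i=2\omega-\omega'$. Hence

$$\operatorname{area}(P)\le\frac{\omega^2}2-\frac{(2\omega-\omega')^2}6=\frac{2\omega\omega'-(\omega-\omega')^2}6,$$

which gives (15).

Next, $\omega(P)$ is twice the mixed area of $P$ and $-\Delta$, and $\omega(-P)$ is twice the mixed area of $P$ and $\Delta$. Let $h_\Delta$ be the support function of $\Delta$. By the symmetry of mixed area,

$$\omega(-P)-\omega(P)=\sum_{E}\operatorname{length}(E)\,\big(h_\Delta(N_E)-h_\Delta(-N_E)\big),$$

where $E$ runs over the edges of $P$ and $N_E$ is the outer unit normal. The summand is odd in $N_E$, so interior edges cancel when we add over the pieces. Since $\omega(\Delta)=2$ and $\omega(-\Delta)=1$, the total is $-(1-\varepsilon)<0$.

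By (14), it follows that $\sum_P\omega(-P)\le\sum_P\omega(P)\le K\varepsilon$. Now (14) and (15) give

$$\frac{(1-\varepsilon)^2}2\le\frac\varepsilon3\sum_P\omega(-P)\le\frac{K\varepsilon^2}3,$$

that is, $1/\varepsilon\le\sqrt{2K/3}+1$. □

For one resource, Algorithm VI.1 becomes a counter. In state $k<K$ it plays the Stackelberg policy of [1] at price $b_k(\overline\rho-\underline\rho)$, and in state $K$ it does not trap. It moves up with probability $\zeta c$ and, if $k>1$, down with probability $\zeta\theta\tau$. With three bits of memory, the worst-case loss is $1/8$ under a strict budget and $1/255$ at overrun 2.

For many resources, Stirling's formula gives $A_n\le\sqrt n\,(\mathrm e/2)^n$. By 3), a loss of $\varepsilon\le1/2$ under strict budgets therefore takes $n\log_2(1/\varepsilon)\pm O(n)$ bits of readable memory in the worst case.

## VIII. Conclusions

The stationary equilibria of the DIFT semi-Markov game do not in general provide separate guarantees on resources and detection. Switching among them does, provided that trapping can force a restart. Against an attacker who reads the memory, no other use of $K$ states has a smaller worst-case loss. For one resource the same is true against pure stationary attackers.

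Our guarantees concern long-run averages and do not bound short bursts of overhead. The lower bounds are worst-case statements, and a particular graph may need less memory. Two questions remain open: the leading constant of $\varepsilon^*(n,K,1)$ for $n\ge3$, and whether hiding the memory reduces the loss for $n\ge2$.

## Appendix

*Proof of Lemma V.2:* Fix $\lambda$ and a real number $\rho$, and put $\phi=r-\lambda\cdot c-\rho\tau$. For a discount factor $\gamma<1$, the discounted value satisfies $V_\gamma(s)=\operatorname{val}\mathbb E[\phi+\gamma V_\gamma(s')]$, where $\operatorname{val}$ is the value of the matrix game at $s$ [20].

Either player can force a return to $s_0$ within some number $H$ of steps in expectation. The attacker does so by abandoning, and the defender by Assumption IV.1. Doing this and then playing optimally shows that

$$|V_\gamma(s)-V_\gamma(s_0)|\le2H\|\phi\|_\infty.$$

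Along a subsequence $\gamma\to1$, we therefore have $(1-\gamma)V_\gamma(s_0)\to g$ and $V_\gamma-V_\gamma(s_0)\to h$, with

$$g+h(s)=\operatorname{val}\mathbb E[\phi+h(s')]. \tag{16}$$

By (16), $g$ is the limit of the value per step of the $T$-step game, so it is determined by $\rho$. Raising $\rho$ by $\delta>0$ lowers $g$ by an amount between $\delta\tau_{\min}$ and $\delta\tau_{\max}$. Hence we can choose $\rho$ with $g=0$.

Let $p_\lambda$ and $p_A$ be stationary policies that are optimal in the matrix games (16). The policy $p_\lambda$ satisfies the inequality in 1) with this $\rho$, so it guarantees the ratio $\rho$. The policy $p_A$ keeps $\mathbb E\sum_{t<T}\phi_t$ bounded above against every defender policy.

Against a stationary defender the attacker faces a finite Markov decision process. So some pure stationary policy also makes the average of $\phi$ nonpositive. Thus $\rho=\rho(\lambda)$, which proves 1).

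A policy with overrun 1 has security rate at most $\rho(\lambda)+|\lambda|$ against $p_A$. Taking the infimum over $\lambda$ proves 3).

For 2), give each untrapped step the weight $r-\underline\rho\tau$. No cycle has negative weight. Let $h(s)$ be the least weight of a finite, possibly empty, walk from $s$. Then $h(s)\le r-\underline\rho\tau+h(s')$ on every such step. □

*Proof of Lemma VI.4:* All security rewards are nonnegative, and an untrapped route earns zero. So $\underline\rho=0$, and $\rho(y)\ge0\ge1-|y|$ when $|y|\ge1$.

For $y\in\Delta$, let the defender trap at $v$ exactly when $Y(v)\ge y\cdot c(v)$. A pure stationary attacker follows a fixed path until it is detected, reaches $z$, or abandons. We show that the expected total of $r-y\cdot c-(1-|y|)\tau$ over an attempt is nonnegative.

The time of the short steps contributes at least $-\eta_0$. This is offset by the yield at $u_0$, or by $\sigma=1$ if the attacker abandons at or before $u_0$. A later abandonment contributes $\sigma-y\cdot c\ge0$.

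Let $\pi(v)$ be the probability of reaching $v$. Each non-slow node $v$ after $u_0$ from which the attacker moves on along an edge contributes $\pi(v)(Y(v)-y\cdot c(v))^+\ge0$. If the attacker moves from a slow node $u$ to $z$, that step contributes $\pi(u)\big(Y(u)-(1-|y|)T(u)\big)$. Since $\pi(v)\ge\pi(u)$ for every earlier $v$, condition (8) makes the sum nonnegative.

Hence $\rho(y)\ge1-|y|$ for all $y\ge0$, and $\overline\rho\ge1$. □
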